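# Approximating the Depth of Shared Decision Trees within Half of the Greedy Ratio Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shared decision tree solves several decision tables at once. A greedy algorithm approximates its minimum depth within the factor $\ln R+1$, where $R$ counts the pairs of rows that lie in one table and have different decisions. We prove that, for every fixed rational $\alpha\in[0,1)$, approximating the minimum depth of a shared $\alpha$-decision tree within $\frac12\ln R$ is PSPACE-hard. The reduction is deterministic, runs in polynomial time, and uses only 2-valued tables with two rows each. The number of tables is part of the input. Unless $\mathrm{PSPACE}=\Sigma_2^p$, trees with this accuracy cannot always be simulated by circuits of polynomial size, however much time is spent on finding the circuits.

**Keywords:** Distributed Data · Shared Decision Tree · Greedy Algorithm · Hardness of Approximation · PSPACE.

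## 1 Introduction

Decision trees are a standard tool for representing knowledge and planning tests, and the depth of a tree is the number of tests it needs in the worst case [17]. Several problems over common attributes can often be solved more cheaply together than one at a time [7].

Ostonov, Moshkov and Zielosko [20] study this effect for $n$ agents, each holding a decision table. Their shared $\alpha$-decision tree works until at most an $\alpha$-fraction of the $R$ pairs of rows with different decisions remains. Such a tree can be exponentially larger than the tables, so they simulate it on a given input instead of storing it. They state that minimizing the depth is NP-hard. For $0<\alpha<1$, they bound the depth of a greedy tree by $d_0\ln\frac1\alpha+1$, where $d_\alpha$ denotes the minimum depth of a shared $\alpha$-decision tree.

NP-hardness leaves open whether a good shared tree has a short description at all. For one table it does: after useless queries are removed, an optimal tree has fewer working nodes than the table has rows. One could therefore hope to process the tables once, at any cost, and obtain a small program that is much better than the greedy algorithm.

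We show that this is impossible unless $\mathrm{PSPACE}=\Sigma_2^p$. The reason is that, for fixed rational $\alpha$ and an unbounded number of tables, approximating $d_\alpha$ within $\frac12\ln R$ is PSPACE-hard. Under the same assumption, small programs cannot halve the factor $\ln\frac1\alpha$ in the bound from [20].

Logarithmic NP-hardness is known for one table [14]. For distributed tables and $\alpha=0$, NP-hardness within $(1-\varepsilon)\ln R$ follows from the results on set cover [6, 8]. In both cases optimal trees have short descriptions. PSPACE-hardness is known for the exact depth of a function given by a circuit [15], for approximating the values of certain games [3], and for approximating set cover reconfiguration within a factor below two [13]. Hardness beyond NP is also known for adaptive covering without adaptive submodularity [9]. None of these results concerns explicitly given tables.

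The main difficulty is that a tree is not bound by the order of moves in a game. It can look at later answers first, pretend to have received other answers, and make logarithmically many attempts. We construct a dialogue that withstands these actions, and we make the tree prove that it followed the dialogue. Repeating the history of a game in every round is an idea from [3]. Our proof system adapts the composition of Dinur and Harsha [5], which builds on [18]. The covering gadget descends from the partition systems of [8, 16], and its derandomization uses the splitting method of [19].

Section 2 gives the definitions and Sect. 3 prepares the tools. Section 4 contains the reduction, Sect. 5 applies it to the simulation of trees, and Sect. 6 concludes.

## 2 Main Notions

In this section, we recall the model from [20] and define the two auxiliary objects used in the reduction. We write $[N]=\{1,\ldots,N\}$.

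A *2-valued decision table* has columns labeled with distinct attributes and pairwise distinct rows of zeros and ones. Each row is labeled with a decision. A *distributed decision table* is a tuple $\mathcal U=(U_1,\ldots,U_n)$ of such tables, whose sets of attributes may differ. We denote by $R(\mathcal U)$ the number of unordered pairs of rows that belong to the same table and have different decisions.

Let $\beta$ be a word with letters $(g,\sigma)$, where $g$ is an attribute and $\sigma\in\{0,1\}$. The table $\mathcal U\beta$ is obtained by deleting, for each letter $(g,\sigma)$, all rows that have the value $1-\sigma$ in a column labeled with $g$.

A decision tree queries attributes, and each path from its root to a terminal node spells such a word. The tree is a *shared $\alpha$-decision tree for $\mathcal U$* if $R(\mathcal U\beta)\le\alpha R(\mathcal U)$ for all these words. The labels of terminal nodes are determined by the words, so we omit them. The minimum depth of such a tree is $d_\alpha(\mathcal U)$.

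The greedy tree $\mathcal W_\alpha(\mathcal U)$ stops as soon as $R(\mathcal U\beta)\le\alpha R(\mathcal U)$. Until then it queries an attribute $g$ minimizing $\max_\sigma R(\mathcal U\beta(g,\sigma))$.

A *covering system* consists of a finite set $\Omega$ and of attributes $g$, each with two sets $C(g,0),C(g,1)\subseteq\Omega$. The letter $(g,\sigma)$ *covers* $C(g,\sigma)$. For an integer $Q\ge1$, we form a distributed table $\mathcal U(Q)$ with $Q$ tables for each $\omega\in\Omega$. Each of these tables has two rows with different decisions, and the following columns:

- a *private* attribute, used in no other table, with entries $0,1$;
- every $g$ with $\omega\in C(g,0)\cap C(g,1)$, with entries $0,1$;
- every $g$ with $\omega\in C(g,\sigma)\setminus C(g,1-\sigma)$, with entries $1-\sigma,1-\sigma$.

Then $R(\mathcal U(Q))=Q|\Omega|$. A table for $\omega$ keeps both rows under $\beta$ exactly when $\beta$ neither covers $\omega$ nor contains the private attribute of this table.

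A *projection game* $G$ is a bipartite multigraph with left vertices $A$ and right vertices $B$. Each edge $e$ carries a partial map $\pi_e$ from left labels to right labels. A labeling of the vertices *satisfies* $e$ if $\pi_e$ sends the label of its left end to the label of its right end. The *value* of $G$ is the largest fraction of edges satisfied by one labeling. The game is *regular* if the degrees on each side are equal. In the game $G^s$, vertices, edges and labels are $s$-tuples, and the maps act coordinatewise.

We reduce from the PSPACE-complete problem of evaluating
$$\Phi=\exists u_1\forall v_1\cdots\exists u_L\forall v_L\ \varphi(u,v).$$
After adding dummy variables, we may assume that $\varphi$ has size at most $L$ and that $L$ is sufficiently large. We put $\ell=\lceil\log_2L\rceil$. All asymptotic notation refers to $L\to\infty$.

## 3 Auxiliary Statements

In this section, we quote four known results and prove five lemmas.

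**(F1)** *Assignment testers* [4]. There are a constant $c_0>0$ and a polynomial-time algorithm that transforms a circuit with input $w$ into constraints, each on $O(1)$ bits of $w$ and of an auxiliary string. If $w$ is accepted, some auxiliary string satisfies all constraints. For any $w$ and any auxiliary string, the fraction of violated constraints is at least $c_0$ times the relative Hamming distance from $w$ to the accepted inputs. This distance is taken to be $1$ if no input is accepted.

**(F2)** *The line-point test* ([12, Theorem 1.5]; see also [1]). There is a constant $c_1>0$ with the following property. Let $F$ be a finite field, let $(d/|F|)^{c_1}<\delta<1$, and let $f:F^m\to F$. Assign to every line a univariate polynomial of degree at most $d$. If these polynomials agree with $f$ at a random point of a random line with probability $\varepsilon>\delta$, then some polynomial of total degree at most $d$ agrees with $f$ on a fraction at least $\varepsilon-\delta$ of $F^m$.

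**(F3)** *Parallel repetition* [6, Corollary 1.3]. If a projection game $G$ has value at most $\rho$, then $G^s$ has value at most $(4\rho)^{s/4}$.

**(F4)** *The Harris inequality* [11]. For nonnegative nondecreasing functions of independent bits, the mean of the product is at least the product of the means.

**Lemma 1.** *Let $J\ge1$ and $0<\delta\le1$. Suppose that any two words of a code in $X^N$ agree in at most $\delta^2N/(5J)$ positions. Let $S\subseteq[N]\times X$ and $|S|\le JN$. Then fewer than $2J/\delta$ codewords $x$ have $(i,x_i)\in S$ for at least $\delta N$ positions $i$.*

*Proof.* Otherwise take $k=\lceil2J/\delta\rceil\le3J/\delta$ such words. By inclusion and exclusion, $|S|/N\ge k\delta-k^2\delta^2/(10J)\ge1.1J$, a contradiction. □

The next lemma describes the dialogue. A *transcript* is a sequence $(x_t,Y_t)_{t\in[N]}$, where $x_t\in X$ is a question and $Y_t\subseteq X$ is a list of at most $\ell$ replies.

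**Lemma 2.** *From $\Phi$ one can construct in polynomial time an alphabet $X$ of size $\ell^{O(1)}$, a power of two $N\ge L$, and a circuit recognizing a set of transcripts, called valid, with the following properties.*

*(a) If $\Phi$ is true, each $x_t$ can be chosen as a function of $Y_1,\ldots,Y_{t-1}$ so that the transcript is always valid.*

*(b) If $\Phi$ is false, there is an online rule that assigns replies $o(t,x)\in X$ to pairs $(t,x)$ as they are opened, in any order. After at most $\ell^5N$ openings, every valid transcript has at most $N/\ell$ positions $t$ such that $(t,x_t)$ is opened and $o(t,x_t)\in Y_t$.*

*Proof.* A *partial strategy* is a nonempty list of plays $(u,v)$ satisfying $\varphi$ in which any two plays that agree on $v_1,\ldots,v_{i-1}$ also agree on $u_i$. A *challenge* to it is a pair $(k,i)$. The challenge asks for a play whose prefix $v_1\cdots v_i$ is that of the $k$th play with the last bit reversed.

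Put $\delta=1/(6\ell)$, and let $N_0$ be the least power of two with $N_0\ge L/\delta$. We consider lists of at most $1+12\ell^2N_0$ plays, and we write lists and challenges as strings of a common length $L'=L^{O(1)}$.

We encode these strings as follows. Regard a string as the coefficients of a polynomial, and evaluate it on a binary field of size $\Theta(L'\ell^9)$. Encode the $O(\ell)$ bits of each value in the same way over a binary field $X$ of size $\Theta(\ell^{10})$. With suitable constants, this gives a code $E$ in which distinct words agree in a fraction at most $\ell^{-9}$ of the positions. Its length $N_1$ is a power of two.

Let $N=N_0N_1$, and divide $[N]$ into $N_0$ consecutive rounds. A challenge is *popular* in a round if the symbols of its codeword lie in the corresponding lists $Y_t$ at no fewer than $\delta N_1$ positions. A transcript is valid if two conditions hold:

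- the questions of each round $j$ form the word $E(T_j)$ for a partial strategy $T_j$;
- for $j<N_0$, the list $T_{j+1}$ extends $T_j$ and meets all challenges to $T_j$ that are popular in round $j$.

There are polynomially many challenges, so validity can be checked in polynomial time.

(a) By Lemma 1, fewer than $12\ell^2$ challenges are popular in a round. Start with one play of a winning existential strategy, and add one play of that strategy for each popular challenge.

(b) Fix a winning universal strategy, and play it against a partial strategy $T$. Since all plays in $T$ satisfy $\varphi$, this produces a first prefix $v_1\cdots v_i$ that is absent from $T$. Let $\chi(T)$ be a challenge asking for this prefix. The index $i$ does not decrease when $T$ is extended, and it increases when $\chi(T)$ is met. Hence, in a valid transcript, $\chi(T_j)$ is popular in at most $L\le\delta N_0$ rounds, including the last one.

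Call $T$ *exposed* in a round once at least $\delta N_1$ of the pairs prescribed by $E(T)$ in this round have been opened. Suppose that a pair $(t,x)$ is opened at position $p$ of the round. If some exposed $T$ has $E(T)_p=x$, choose one such $T$ and reply $E(\chi(T))_p$. Otherwise reply arbitrarily.

At most $\delta N_0$ rounds contain more than $6\ell^6N_1$ opened pairs. In each other round, Lemma 1 shows that fewer than $72\ell^7$ lists are ever exposed. Consider such a round $j$ in which $\chi(T_j)$ is not popular. A position counted in (b) is of one of three kinds:

- it was opened before $T_j$ became exposed, which accounts for at most $2\delta N_1$ positions;
- at this position $E(T_j)$ agrees with the codeword of another exposed list, which accounts for at most $72\ell^{-2}N_1\le\delta N_1$ positions;
- its reply is the symbol of $E(\chi(T_j))$, which accounts for fewer than $\delta N_1$ positions.

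Together with the excluded rounds, this gives at most $6\delta N=N/\ell$ positions. □

We next encode transcripts by projection games. The first step is the standard construction of a decodable proof [5, 18]. We include it because we need its precise form.

**Lemma 3.** *Let a circuit of size at most $S$ recognize $V\subseteq\Sigma^N$, where $N$ is a power of two and symbols have $k$ bits. Let $0<\delta<1/3$ and $h\ge2$. For some $m=O(1+\log S/\log h)$, $q=O(k/\delta^4)$ and a binary field $F$ of size $(mhq/\delta)^{O(1)}$, there is an explicit regular projection game with $(Sq)^{O(1)}|F|^{O(m)}$ edges and the following properties.*

*Its left vertices are pairs $(t,\varrho)$, where $t\in[N]$ and the range of $\varrho$ depends only on the parameters. Its right vertices form $F^m$, and its right labels form $F$. The left degree is $|F|^2/2$, and the right degree is a power of two. Left labels have $O(m^2h^2q\log|F|)$ bits. Only certain legal left labels can satisfy edges, and each legal label decodes a symbol of $\Sigma$.*

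*(a) For each $w\in V$, some labeling satisfies all edges and decodes $w_t$ at every $(t,\varrho)$.*

*(b) For each right labeling, there is a list of fewer than $2/\delta$ words of $V$ such that the following holds for every left labeling, even a randomized one. With probability at most $7\delta$, a random edge is satisfied and the symbol decoded at its left end $(t,\varrho)$ differs from $w_t$ for all listed words $w$.*

*Proof.* Apply (F1), and place the bits of $w$ and of the auxiliary string on a grid of side $h$ in $F^m$, where $m\ge2$. They extend to a polynomial of degree at most $d=mh$.

The string $\varrho$ consists of a seed and two vectors $p_0,v\in F^m$. The seed selects $q_0=\lceil2k/(c_0\delta^4)\rceil$ constraints pairwise independently, so that in each sample every constraint has at least half of its uniform probability. A random affine function over a binary field suffices for this. Let $p_1,\ldots,p_q$ be the grid points holding the bits of $w_t$ and the bits read by these constraints.

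Fix distinct $\xi_0,\ldots,\xi_q\in F$ and a set $\Xi$ of $|F|/2$ elements avoiding them. Let $\gamma$ be the curve of degree at most $q$ with $\gamma(\xi_i)=p_i$. For each $(\xi,\zeta)\in\Xi\times F$, join $(t,\varrho)$ to $\gamma(\xi)+\zeta v$. For fixed $\xi\in\Xi$, the point $\gamma(\xi)$ is uniform and independent of $v$. In particular, the game is regular.

A left label is a polynomial $\lambda(\xi,\zeta)$ of degree at most $dq$ in $\xi$ and at most $d$ in $\zeta$. It is legal if the values $\lambda(\xi_i,0)$, $i\ge1$, are bits that satisfy the selected constraints and spell a symbol in the places of $w_t$. That symbol is the decoded one. The edge $(\xi,\zeta)$ sends a legal label to $\lambda(\xi,\zeta)$. Restrictions of the extension polynomial prove (a).

For (b), let $f$ be the right labeling. List the polynomials of degree at most $d$ that agree with $f$ on at least a $\delta$-fraction of the points. By Lemma 1, there are fewer than $2/\delta$ of them. Let $D$ be the set of points where $f$ agrees with a listed polynomial.

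Replace $f$ on $D$ by the $(d+1)$th power of the first coordinate. The new function agrees with every polynomial of degree at most $d$ on a fraction below $\delta+(d+1)/|F|\le2\delta$ of the points. By (F2), the probability that an edge is satisfied and ends outside $D$ is at most $3\delta+\Pr[v=0]\le4\delta$.

Two distinct left labels agree on a fraction at most $3dq/|F|$ of $\Xi\times F$. Thus, apart from a further event of probability at most $\delta$, the left label of a satisfied edge is the restriction of a listed polynomial.

Read a word $w'$ and an auxiliary string from a listed polynomial, replacing non-Boolean values by zero. If $w'$ differs from some $w\in V$ in at most $\delta^2N$ positions, put $w$ on the final list. Then $w'_t\ne w_t$ with probability at most $\delta^2$. Otherwise a fraction at least $c_0\delta^2/k$ of the constraints is violated. By Chebyshev's inequality, the restriction is then legal with probability at most $2k/(c_0\delta^2q_0)\le\delta^2$. Summing over the listed polynomials adds at most $2\delta$. □

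The second step shortens the labels and moves the decoded symbol to the right side.

**Lemma 4.** *Let a circuit of size $L^{O(1)}$ recognize $V\subseteq\Sigma^N$, where $N$ is a power of two and symbols have $O(\log\ell)$ bits. In polynomial time one can construct a regular projection game $G$ with $|A|\ge N$ and with label sets of polynomial size. Each right vertex $b$ has an index $t(b)\in[N]$, uniform for uniform $b$. Each right label $\mu$ carries a symbol $\mathrm{sym}(\mu)\in\Sigma$. Moreover:*

*(a) For each $w\in V$, some labeling satisfies all edges and carries $w_{t(b)}$ at every $b$.*

*(b) Let $H\subseteq[N]\times\Sigma$, and suppose that each $w\in V$ has $(t,w_t)\in H$ for at most $N/\ell$ positions. Let $G_H$ be the game in which an edge at $b$ also requires $(t(b),\mathrm{sym}(\mu))\in H$. Then $G_H$ has value at most $\ell^{-1/200}$.*

*Proof.* Apply Lemma 3 with $h=\ell$ and $\delta=\ell^{-1/2}$. The resulting *outer* game has polynomially many edges. Its left degree and the length of its labels are $\ell^{O(1)}$. Call a legal label of an outer left vertex $(t,\varrho)$ a *hit* if $t$ and the decoded symbol form a pair in $H$. For every labeling,
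$$\Pr[\text{an outer edge is satisfied and its left label is a hit}]\le7\delta+\frac{2}{\delta\ell}=9\ell^{-1/2}.\tag{1}$$

Let $a$ be an outer left vertex. Represent each legal label $\lambda$ of $a$ by a word indexed by the edges at $a$. The entry for $e$ consists of $\pi_e(\lambda)$ and the symbol decoded by $\lambda$. By interpolation, a circuit of size $\ell^{O(1)}$ recognizes these words.

Apply Lemma 3 to this circuit with $\delta=\ell^{-1/100}$ and $h=\lceil\ell^{1/100}\rceil$, using the same parameters for all $a$. This gives an *inner* game $G_a$ with $m=O(1)$ and with left labels of at most $\ell^{1/10}$ bits. In the rest of the proof, $h$ has this second value.

A left vertex of $G$ consists of an outer right vertex $p$, a seed selecting $h$ pairwise independent uniform edges $e_1,\ldots,e_h$ at $p$, and an inner string $\varrho$. Since the degree of $p$ is a power of two, the seed can be an affine function over a binary field. Let $a_i$ be the left end of $e_i$. A label consists of legal labels $\lambda_i$ of the vertices $(e_i,\varrho)$ in $G_{a_i}$, whose decoded entries must all have the same first component. It has fewer than $\ell$ bits.

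A right vertex of $G$ consists of an outer left vertex $a$ and a right vertex of $G_a$. It inherits the index $t$ from $a$. Its label consists of an inner right label and a symbol of $\Sigma$.

An edge of $G$ is given by a left vertex, a number $i\in[h]$, and an inner edge at $(e_i,\varrho)$. It leads to $a_i$ paired with the right end of that inner edge. Its map returns the inner projection of $\lambda_i$ and the second component of the entry decoded by $\lambda_i$. Regularity, the size bounds and (a) follow from the corresponding properties in Lemma 3.

For (b), fix a labeling. For each $a$, Lemma 3(b) gives a list of fewer than $2\ell^{1/100}$ legal outer labels. At a left vertex of $G$, call $i$ *explained* if $\lambda_i$ decodes the entry for $e_i$ of a label listed for $a_i$. Call it *winning* if such a label is a hit. Satisfied edges with unexplained $i$ have probability at most $7\ell^{-1/100}$. All other edges satisfied in $G_H$ have winning $i$.

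Let $\theta$ be the probability that two distinct random numbers $i,i'$ are both winning. Label each outer left vertex by a random member of its list. Independently, label each outer right vertex by projecting a random listed label along a random incident edge. Since $e_i$ and $e_{i'}$ are independent given $p$, inequality (1) yields
$$\theta\le4\ell^{1/50}\cdot9\ell^{-1/2}.$$

If $\phi$ is the fraction of winning numbers at a random left vertex, then $(\mathbb E\phi)^2\le\mathbb E\phi^2\le\theta+\mathbb E\phi/h$. Hence $\mathbb E\phi\le\sqrt\theta+1/h$, and the value of $G_H$ is $O(\ell^{-1/100})$. □

The last lemma makes the reduction deterministic. Consider $\nu=L^{O(1)}$ variables with values in $[q]$. A *test* specifies a set of *good* values for each variable and at most $t$ *clauses*, each a set of at most $z$ variables. An assignment *satisfies* a clause if some variable in the clause has a good value. It *passes* the test if it satisfies all clauses. The *estimate* $\Psi$ of the test is the product, over its clauses, of the probability that a uniform assignment satisfies the clause.

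**Lemma 5.** *Let $q,z\le(\log\ell)^{O(1)}$. The following objects can be constructed in polynomial time.*

*(a) If $t\le(\log\ell)^{O(1)}$: a multiset of assignments in which every test is passed by a fraction at least $(1-o(1))\Psi$.*

*(b) If $t\le\ell(\log\ell)^{O(1)}$ and $b=O(\ell)$: a set of at most $2^b\nu^2L^{o(1)}$ assignments that contains a passing assignment for every test with $\Psi\ge2^{-b}$.*

*Proof.* Let $w$ be the least power of two with $w\ge(tz)^2\log\ell$. Take a pairwise independent family of $\nu^2L^{o(1)}$ maps from the variables to $[w]$. A fraction $1-o(1)$ of these maps is injective on the variables occurring in a given test. We compose all maps with assignments to $[w]$, so it suffices to treat $w$ variables.

For (a), take all $q^w=L^{o(1)}$ assignments and apply (F4).

For (b), fix a test. Cut $[w]$ into as few intervals as possible so that each interval is a single variable or contains at most $\sqrt\ell$ occurrences of variables in clauses. Two neighboring intervals together contain more than $\sqrt\ell$ occurrences. The number of intervals is therefore $m\le\ell^{0.6}$.

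We assign the intervals in order. After $j$ intervals, let $\Psi_j$ be the product of the conditional probabilities of the clauses. Thus $\Psi_0=\Psi$. Suppose that $\Psi_{j-1}>0$. Under a uniform assignment to the next interval, the ratio $\eta=\Psi_j/\Psi_{j-1}$ has mean at least $1$, by (F4). It is at most $q^t$, because each nonzero factor is at least $1/q$.

If the interval is a single variable, choose a value with $\eta\ge1$ and put $b_j=0$. Otherwise, some integer $b_j\in[0,\ell^2]$ satisfies
$$\Pr\bigl[\eta\ge2^{b_j}/(4\ell^2)\bigr]\ge2^{-b_j}.\tag{2}$$
Indeed, if there were none, summing over dyadic ranges would give $\mathbb E\eta\le(2\ell^2+3)/(4\ell^2)<1$. Choose any assignment in the event (2). At the end $0<\Psi_m\le1$. Hence the test is passed and
$$\textstyle\sum_jb_j\le b+m\log_2(4\ell^2).\tag{3}$$

An event in (2) depends on at most $\sqrt\ell$ variables. It is described by $b_j$, the occurrences and good values of these variables, and, for each affected clause that is not yet satisfied, the probability that its later variables satisfy it. This takes $\sqrt\ell(\log\ell)^{O(1)}=o(\ell)$ bits. So at most $L$ such events arise over all tests, and their conditional probabilities can be computed by enumeration.

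For each $k=O(\ell)$, consider those events that have probability at least $2^{-k}$. The method of conditional expectations finds an assignment lying in at least a $2^{-k}$ fraction of them. Repeating this on the remaining events gives a set $\mathcal H_k$ of at most $2^k\ell$ assignments that meets all of them.

Now enumerate all divisions of $[w]$ into at most $\ell^{0.6}$ intervals and all sequences $(b_j)$ satisfying (3). On single variables use every value, and on each other interval use every member of $\mathcal H_{b_j}$. This gives $2^b\ell^{O(\ell^{0.6})}=2^bL^{o(1)}$ assignments, and the process above can be carried out within them. □

## 4 Main Results

In this section, we compare the accuracy of the greedy algorithm with the accuracy at which the problem becomes PSPACE-hard. The upper bound follows from the usual covering argument [2, 10, 20].

**Proposition 1.** *If $R(\mathcal U)>0$ and $0\le\alpha<1$, then $\mathcal W_\alpha(\mathcal U)$ has depth at most $d_\alpha(\mathcal U)\ln R(\mathcal U)+1$.*

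*Proof.* Put $d=d_\alpha(\mathcal U)$. At a working node with word $\beta$, let $x=R(\mathcal U\beta)-\lfloor\alpha R(\mathcal U)\rfloor\ge1$. Give each attribute the value that removes the fewest pairs from $\mathcal U\beta$, and run an optimal tree on these values. Its at most $d$ letters together remove at least $x$ pairs from $\mathcal U\beta$, so one of them removes at least $x/d$. Thus each greedy step multiplies $x$ by at most $1-1/d$, and the bound follows. □

**Theorem 1.** *Fix a rational $\alpha$ with $0\le\alpha<1$. A deterministic polynomial-time algorithm transforms a quantified Boolean formula $\Phi$ into an integer $K$ and a distributed table $\mathcal U$, consisting of 2-valued tables with two rows each, such that*
$$\Phi\text{ is true}\ \Rightarrow\ d_\alpha(\mathcal U)\le K,\qquad \Phi\text{ is false}\ \Rightarrow\ d_\alpha(\mathcal U)>\tfrac12K\ln R(\mathcal U).$$

**Theorem 2.** *Fix a rational $\alpha$ with $0<\alpha<1$. There is a reduction of the same kind such that*
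$$\Phi\text{ is true}\ \Rightarrow\ d_0(\mathcal U)\le K,\qquad \Phi\text{ is false}\ \Rightarrow\ d_\alpha(\mathcal U)>\tfrac12K\ln\tfrac1\alpha+1.$$

Both theorems use the following covering system.

**Construction**

*Step 1: symbols.* Take $X$ and $N$ from Lemma 2. Choose words $\mathrm{enc}(o)\in\{0,1\}^r$ for $o\in X$, where $r=O(\log\ell)$, so that any two agree in at most $(1/2+1/40000)r$ positions. By Hoeffding's inequality, a greedy search through $\{0,1\}^r$ finds such words.

Let $\Sigma=X\times\{0,\ldots,200\}^r$. For $y\in\{0,\ldots,200\}^r$, put $y_i(0)=y_i$, $y_i(1)=200-y_i$, and
$$Y(y)=\Bigl\{o\in X:\ \sum_{i=1}^ry_i(\mathrm{enc}(o)_i)\ge101r\Bigr\}.$$
These lists are short. To see this, write the bits $0,1$ as $1,-1$ and normalize inner products by $r$. The vector $(y_i/100-1)_i$ has norm at most $1$, and its inner product with each listed word is at least $1/100$. For $J=|Y(y)|$, the Cauchy–Schwarz inequality gives $J^2/10000\le J+J^2/20000$. Hence $J\le20000\le\ell$.

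Let $V$ consist of the words $(x_t,y_t)_{t\in[N]}$ over $\Sigma$ for which $(x_t,Y(y_t))_{t\in[N]}$ is valid. Let $G$ be the game from Lemma 4 for $V$.

*Step 2: blocks.* Put
$$s=800000,\quad K_2=5|A|^s,\quad W=\Bigl\lceil\frac{0.7K_2}{201Nr}\Bigr\rceil,\quad K_1=201NrW,\quad K=K_1+K_2.$$
Since $|A|\ge N\ge L$, we have $K_1=(0.7+o(1))K_2$.

A *block* consists of a right vertex $b=(b_1,\ldots,b_s)$ of $G^s$, five edges $e_1,\ldots,e_5$ at $b$, not necessarily distinct, and a number $z\in[W]$. In a uniform block, each $t(b_k)$ is uniform on $[N]$, and the left end of each $e_j$ is uniform on $A^s$.

*Step 3: elements.* A *cell* is a tuple $(k,x,i,\sigma,h)\in[s]\times X\times[r]\times\{0,1\}\times[200]$. Let $\mu$ be a right label of $G^s$ whose coordinates carry the symbols $(x^k,y^k)$. Define
$$\mathrm{Cells}(\mu)=\{(k,x^k,i,\sigma,h):\ h\le y^k_i(\sigma)\}.$$
This set has exactly $Z=200rs$ cells.

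Introduce a variable with values in $[5Z]$ for every cell and for every right label $\mu$. Under an assignment, a cell is *marked* if its value is at most $4$, and $\mu$ *selects* the number $j\in[5]$ congruent to its value modulo $5$. A uniform assignment marks a cell with probability $p=0.8/Z$.

The elements of $\Omega$ are the pairs consisting of a block and an assignment from a collection $\mathcal H$, to be chosen later by Lemma 5.

*Step 4: attributes.* The *piece* $(t,x,i,\sigma,h,z)$ consists of the elements whose block has the number $z$ and whose assignment marks $(k,x,i,\sigma,h)$ for some $k$ with $t(b_k)=t$. There are two kinds of attributes.

- A *dialogue attribute* is a tuple $(t,x,i,h_0,z_0,h_1,z_1)$. Its value $\sigma$ covers the piece $(t,x,i,\sigma,h_\sigma,z_\sigma)$.
- A *proof attribute* is a tuple $(j,a,\lambda)$, where $j\in[5]$, $a\in A^s$, and $\lambda$ is a left label of $G^s$. Both values cover the same set. An element belongs to this set if $e_j$ has left end $a$, the label $\mu=\pi_{e_j}(\lambda)$ is defined, no cell in $\mathrm{Cells}(\mu)$ is marked, and $\mu$ selects $j$.

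The numbers of blocks, variables and attributes are polynomial in $L$.

**Lemma 6.** *If $\Phi$ is true, some tree of depth at most $K$ covers $\Omega$ on every path.*

*Proof.* For $t=1,\ldots,N$, choose $x_t$ by Lemma 2(a). For each $i\in[r]$, arrange the pieces $(t,x_t,i,\sigma,h,z)$ in two queues, one for each $\sigma$, ordered first by $h$ and then by $z$. Repeatedly query the dialogue attribute that offers the first remaining piece of each queue.

A level $h$ of a queue is *complete* when all its $W$ pieces have been obtained. Stop when the two queues together have $200$ complete levels. This takes at most $201W$ queries. Let $(y_t)_i$ be the number of complete levels in the queue for $\sigma=0$. After treating all $i$, use $Y(y_t)$ as the list of replies.

After at most $K_1$ queries we have a word of $V$. Take its labeling from Lemma 4(a) and apply it coordinatewise to $G^s$. For every $j\in[5]$ and $a\in A^s$, query $(j,a,\lambda)$, where $\lambda$ is the label of $a$. This takes $K_2$ queries.

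Consider an element, and let $\mu$ be the label of the right vertex of its block. If a cell in $\mathrm{Cells}(\mu)$ is marked, a piece from a complete level covers the element. Otherwise it is covered by the proof attribute queried for the left end of $e_j$, where $j$ is the number selected by $\mu$. □

**Lemma 7.** *Let $\Phi$ be false and $\tau=O(\ell)$. Queries can be answered so that the following holds after any sequence of at most $\tau K$ queries. Each block has a load $\kappa\ge0$, and the mean load is at most $1.96\tau$. All but a fraction $o(1)$ of the blocks have a test such that:*

- *it has at most $2Z\kappa$ clauses, each of size at most $Z+1$;*
- *its estimate is at least $e^{-\kappa}$;*
- *every assignment from $\mathcal H$ that passes it gives an uncovered element of the block.*

*Proof.* A repeated query receives its previous answer, and proof attributes receive the answer $0$. For each pair $(t,x)$, the first $\lfloor W/\ell^3\rfloor$ distinct dialogue queries starting with $(t,x)$ are called *early* and receive the answer $0$. The next such query opens $(t,x)$ in the sense of Lemma 2(b). From then on, a new query $(t,x,i,\ldots)$ receives the answer $\mathrm{enc}(o(t,x))_i$.

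At most $\ell^3\tau K/W=O(\ell^4rN)\le\ell^5N$ pairs are opened. By Lemma 2(b), the set
$$H=\{(t,(x,y)):\ (t,x)\text{ is opened and }o(t,x)\in Y(y)\}$$
satisfies the assumption of Lemma 4(b).

*Loads.* Fix a block, and let $a_j$ be the left end of $e_j$. Let $P$ be the set of cells $(k,x,i,\sigma,h)$ for which the piece $(t(b_k),x,i,\sigma,h,z)$ was obtained. Let $\Lambda_j$ be the set of labels $\lambda$ for which $(j,a_j,\lambda)$ was queried. Put
$$\kappa=1.001\,p|P|+0.228\sum_{j=1}^5|\Lambda_j|.$$
One dialogue query adds at most $1.001ps/(NW)<0.805/K_1$ to the mean load. One proof query adds at most $0.228/|A|^s=1.14/K_2$. Both numbers are below $1.96/K$.

*Exceptional blocks.* For a right label $\mu$, let $I_\mu$ be the set of those $j$ for which $\pi_{e_j}$ sends some member of $\Lambda_j$ to $\mu$. Call a coordinate $k$ of $\mu$ a *hit* if $(t(b_k),(x^k,y^k))\in H$. We discard three kinds of blocks in turn.

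First, discard the blocks in which some $|\Lambda_j|>\ell^2$. The mean of $\sum_j|\Lambda_j|$ is $O(\ell)$, so their fraction is $O(1/\ell)$.

Second, discard the blocks in which, for some $\mu$ with $I_\mu\ne\emptyset$ and some $k$, an early query obtained a piece of the form $(t(b_k),x^k,\ldots,z)$. Fix everything in the block except $z$. There are at most $5\ell^2$ relevant labels $\mu$, and they do not depend on $z$. Each of their coordinates excludes at most $W/\ell^3$ values of $z$. The fraction discarded is therefore at most $5s/\ell$.

Third, discard the blocks in which some $\mu$ with $|I_\mu|\ge2$ has at least $s/200$ hits. To bound their fraction, fix $j\ne j'$ and a set of $s/200$ coordinates. Condition on the vertices and edges of the block in all other coordinates. Let $\theta$ be the probability that $|\Lambda_j|,|\Lambda_{j'}|\le\ell^2$ and that some $\mu$ with $j,j'\in I_\mu$ has hits in all chosen coordinates.

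We label the game $G_H^{s/200}$ on the chosen coordinates. A left vertex receives a random member of its set $\Lambda_j$. A right vertex receives the projection of a random member of $\Lambda_{j'}$ along a random incident edge. Given the right vertex, $e_j$ and $e_{j'}$ are independent, so the expected fraction of satisfied edges is at least $\theta/\ell^4$. By Lemma 4(b) and (F3),
$$\theta\le\ell^4\bigl(4\ell^{-1/200}\bigr)^{s/800}=O(1/\ell).$$
There are only constantly many choices of $j$, $j'$ and the coordinates.

*The test.* Consider a remaining block and a label $\mu$ with $|I_\mu|\ge2$. No cell of $\mathrm{Cells}(\mu)\cap P$ comes from an early query. Hence a coordinate $k$ contributes to this intersection only if $(t(b_k),x^k)$ is opened, and then only through cells with $\sigma=\mathrm{enc}(o(t(b_k),x^k))_i$. By the definition of $Y(y^k)$, it contributes fewer than $101r$ cells unless it is a hit. A hit contributes at most $200r$ cells. Thus
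$$|\mathrm{Cells}(\mu)\cap P|\le101rs+200r\cdot\frac{s}{200}=0.51Z.\tag{4}$$

We now specify the good values. For a cell in $P$, they are the values that leave it unmarked. For any other cell, they are the values that mark it. For a label $\mu$, they are the values that select a number outside $I_\mu$.

Each cell in $P$ forms a clause by itself. Each $\mu$ with $I_\mu\ne\emptyset$ gives the clause $\{\mu\}\cup(\mathrm{Cells}(\mu)\setminus P)$. A passing assignment avoids all obtained pieces and all sets of the queried proof attributes. The number of clauses is at most $|P|+\sum_j|\Lambda_j|\le2Z\kappa$.

A clause of the first kind has probability $1-p\ge e^{-1.001p}$. The clause for $\mu$ has probability
$$1-(1-p)^{|\mathrm{Cells}(\mu)\setminus P|}\,\frac{|I_\mu|}{5}.$$
If $|I_\mu|=1$, this is at least $4/5>e^{-0.228}$. If $|I_\mu|\ge2$, then (4) and concavity show that it is at least
$$1-e^{-0.392}\,\frac{|I_\mu|}{5}\ge\bigl(1-e^{-0.392}\bigr)^{|I_\mu|/5}\ge e^{-0.228|I_\mu|}.$$
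Since $\sum_\mu|I_\mu|\le\sum_j|\Lambda_j|$, the estimate is at least $e^{-\kappa}$. □

*Proof of Theorem 1.* Put $\tau=C\ell$ and $T=\tau K$, where $C$ is an integer constant chosen below. Take $\mathcal H$ from Lemma 5(b) with $q=5Z$, clauses of size at most $Z+1$, $t=4Z\tau$ and $b=\lceil2.85\tau\rceil$.

Let $Q=T+1$. Form $\mathcal U$ by adding to $\mathcal U(Q)$ another
$$R_1=\Bigl\lfloor\frac{\alpha Q|\Omega|}{1-\alpha}\Bigr\rfloor$$
tables, each with one private attribute and two rows with different decisions. Then $R_1\le\alpha R(\mathcal U)<R_1+1$.

If $\Phi$ is true, Lemma 6 leaves only the $R_1$ added pairs, so $d_\alpha(\mathcal U)\le K$.

Let $\Phi$ be false, and consider any tree of depth at most $T$. Answer its queries by Lemma 7, giving the value $0$ to private attributes. Some nonexceptional block has load at most $1.97\tau$. The estimate of its test is at least $2^{-b}$, so the block contains an uncovered element. The $Q$ tables of this element and the $R_1$ added tables can now lose a row only through private attributes. At least $Q+R_1-T=R_1+1$ pairs remain, and therefore $d_\alpha(\mathcal U)>T$.

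Finally, $2^b\le2e^{1.98\tau}$. Thus $R(\mathcal U)\le L^ce^{1.98\tau}$ for all sufficiently large $L$, with an integer $c$ that does not depend on $C$. For $C=100c$, we obtain $\frac12\ln R(\mathcal U)\le c\ell/2+0.99\tau\le\tau$. □

*Proof of Theorem 2.* Fix a rational $\tau$ with $0.502\ln\frac1\alpha\le\tau\le0.505\ln\frac1\alpha$, and put $T=\lfloor\tau K\rfloor$. Take $\mathcal H$ from Lemma 5(a) with $t=\lceil2Z\log\ell\rceil$, and let $\mathcal U=\mathcal U(LT)$. If $\Phi$ is true, Lemma 6 gives $d_0(\mathcal U)\le K$.

Let $\Phi$ be false, and answer at most $T$ queries as above. All but a fraction $o(1)$ of the blocks are nonexceptional and have load at most $\log\ell$. By Lemma 5(a) and Jensen's inequality, the fraction of uncovered elements is at least
$$(1-o(1))e^{-1.96\tau}\ge(1-o(1))\alpha^{0.99}.$$
Private attributes remove at most a further fraction $1/L$ of the pairs. For large $L$, more than $\alpha R(\mathcal U)$ pairs remain. Hence $d_\alpha(\mathcal U)>T\ge\frac12K\ln\frac1\alpha+1$. □

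The minimum depth can be computed in polynomial space by evaluating the query game recursively. Theorem 1 therefore gives the following

**Corollary 1.** *For each fixed rational $\alpha\in[0,1)$, deciding whether $d_\alpha(\mathcal U)\le K$ is PSPACE-complete, and approximating $d_\alpha(\mathcal U)$ within the factor $\frac12\ln R(\mathcal U)$ is PSPACE-hard.*

The same holds if attributes may take more than two values. In our tables, any additional value deletes all rows deleted by the value $0$, so a tree can treat it as $0$.

## 5 Simulation of Shared Trees by Small Circuits

In this section, we allow unlimited time for processing the tables and restrict only the size of the resulting program.

A Boolean circuit *simulates* a decision tree if, given the values received so far, it outputs the next attribute or an instruction to stop. The circuit may depend on $\mathcal U$ in an arbitrary way. The greedy tree is simulated by a circuit whose size is polynomial in the size of $\mathcal U$.

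**Corollary 2.** *Fix a rational $\alpha\in[0,1)$, and assume that $\mathrm{PSPACE}\ne\Sigma_2^p$. There is no polynomial $P$ such that every 2-valued distributed table $\mathcal U$ with $R(\mathcal U)\ge8$ has a shared $\alpha$-decision tree that is simulated by a circuit of size at most $P(|\mathcal U|)$ and has depth at most*
$$\tfrac12\,d_\alpha(\mathcal U)\ln R(\mathcal U).$$
*If $\alpha>0$, the same is true for the depth bound $\frac12d_0(\mathcal U)\ln\frac1\alpha+1$.*

*Proof.* Suppose that $P$ exists for the first bound. Given $\Phi$, compute $\mathcal U$ and $K$ by Theorem 1. Then $\Phi$ is true if and only if there is a circuit of size at most $P(|\mathcal U|)$ that, on every sequence of answers, stops within $\frac12K\ln R(\mathcal U)$ queries at a word $\beta$ with $R(\mathcal U\beta)\le\alpha R(\mathcal U)$. This is a $\Sigma_2^p$ condition, so $\mathrm{PSPACE}=\Sigma_2^p$. For the second bound, use Theorem 2 in the same way. □

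No analogue holds for a single table, where an optimal tree has polynomial size and can be stored in full.

## 6 Conclusions

Passing from one decision table to an unbounded number of tables moves depth minimization from NP to PSPACE-completeness. The problem remains PSPACE-hard when the depth may exceed the optimum by the factor $\frac12\ln R$. Unless $\mathrm{PSPACE}=\Sigma_2^p$, preprocessing cannot produce, for all inputs, a polynomial-size program that halves the logarithmic factor in either guarantee of the greedy algorithm.

These are worst-case asymptotic results, and the reduction has a very large polynomial degree. We have not determined what happens between the factors $\frac12\ln R$ and $\ln R$. In particular, it remains open whether programs of polynomial size can achieve the factor $c\ln R$ for some constant $c<1$.
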